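\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\veczero}{{\bf 0}}
\newcommand{\unitvec}[1]{{\bf 1}^{#1}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\argmin}{\operatorname{arg\,min}}
\newcommand{\decmin}{\operatorname{decmin}}
\newcommand{\finbox}{\hspace*{\fill}$\rule{0.2cm}{0.2cm}$}

\begin{document}

\title{Graver Width and a Converse to the \\
Structural Theorem of Decreasing Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
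The decreasingly minimal elements of an integrally convex set are known to
lie in a unit cube. This paper determines what takes the place of the unit
cube for an arbitrary set of integer vectors. We extend the Graver basis
from lattices to all subsets of $\ZZ^n$. Its largest $\ell_\infty$-norm is
shown to equal the largest diameter of the set of decreasingly minimal
elements, taken over all sets obtained by translating, reflecting,
duplicating and splitting coordinates. The same number is the exact radius
of local optimality, and the exact sensitivity, of separable convex
minimization on the set. It is at most one precisely for integrally convex
sets, which thus form the largest class that is closed under the four
operations and has the unit cube property. We also obtain sensitivity and
proximity bounds for every set of finite Graver width, and, for finite
sets, a reduction of minimization to small boxes whose running time is
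polynomial in the width and the input size.
\end{abstract}

\section{Introduction}
\label{SCintro}

The subject of this paper is lexicographic optimization on sets of integer
vectors for which no convexity is assumed. Write $x{\downarrow}$ for the
list of the components of $x\in\RR^n$ from the largest to the smallest.
An element $x$ of a set $S$ is \emph{decreasingly minimal} (\emph{dec-min})
if no $y\in S$ has $y{\downarrow}$ lexicographically smaller than
$x{\downarrow}$. These elements form the set $\decmin(S)$. By $\diam$ we
mean the diameter in the $\ell_\infty$-norm.

Frank and Murota described $\decmin(S)$ for M-convex sets \cite{FM22A} and
for integral submodular flows \cite{FM22sub}. The following theorem extends
a central part of those descriptions. It appears in \cite{M24}, and Murota
and Tamura \cite{MT25} gave two proofs of it.

\begin{theorem}[{\cite[Theorem~1.3]{MT25}}] \label{THsource}
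If an integrally convex set $S$ has a dec-min element, then $\decmin(S)$
consists of the integer points common to a face of the convex hull of $S$
and an integral box of diameter at most one.
\end{theorem}

An example in \cite{MT25} shows that the bound on the diameter fails for
general sets. We ask how far integral convexity is from being necessary,
and what the correct bound is without it. Both answers are expressed by one
invariant.

Let $S\subseteq\ZZ^n$ be any nonempty set. We say that distinct points
$x,y\in S$ are \emph{adjacent} if they are the only minimizers over $S$ of
some separable convex function. Define
\[
 G(S)=\{\,y-x \mid x,y \text{ adjacent in } S\,\},\qquad
 \omega(S)=\sup\{\,\|g\|_\infty \mid g\in G(S)\,\},
\]
with $\omega(S)=0$ for a singleton. When $S$ is a lattice, $G(S)$ is its
Graver basis (Proposition~\ref{PRclasses}). We therefore call $\omega(S)$
the \emph{Graver width} of $S$.

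A single set may have a unique dec-min element by accident, so a converse
to Theorem~\ref{THsource} has to refer to a family of sets. We say that $T$
is \emph{derived} from $S$ if it arises from $S$ by finitely many of the
following operations:
\begin{itemize}
\item \emph{translation} by an integer vector;
\item \emph{reflection}, which changes the sign of one coordinate;
\item \emph{duplication}, which appends a copy of one coordinate;
\item \emph{splitting}, which replaces one coordinate $x_i$ by a pair
$(a,b)$ ranging over all integers with $a+b=x_i$.
\end{itemize}

We also need to measure the change of an objective function. Put
$\Delta\varphi(k)=\varphi(k+1)-\varphi(k)$. For finite-valued separable
convex functions $\Phi=\sum_i\varphi_i$ and $\Phi'=\sum_i\varphi'_i$, let
$\alpha_i$ be the least nonnegative integer (or $+\infty$ if there is none)
such that
\begin{equation}\label{shift}
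 \Delta\varphi_i(k-\alpha_i)\le\Delta\varphi'_i(k)
 \le\Delta\varphi_i(k+\alpha_i)\qquad(k\in\ZZ).
\end{equation}
We call $d(\Phi,\Phi')=\sum_i\alpha_i$ the \emph{shift} between $\Phi$ and
$\Phi'$. For instance, $d(\Phi,\Phi')\le\|b\|_1$ if $\Phi'(x)=\Phi(x+b)$
with $b\in\ZZ^n$.

Our main theorem is an identity valid for all sets.

\begin{theorem}\label{THmain}
Let $S\subseteq\ZZ^n$ have at least two elements. Each of the following
quantities equals $\omega(S)$, the value $+\infty$ being allowed.
\begin{enumerate}
\item[\rm(1)] The supremum of $\diam\decmin(T)$ over the sets $T$ derived
from $S$ that have a dec-min element.
\item[\rm(2)] The supremum of $\|x-y\|_\infty$ over all $x,y$ that both
minimize, over $S$, some strictly convex separable function.
\item[\rm(3)] The least $r$ with the following property: for every
separable convex $\Phi$, a point $x\in S\cap\dom\Phi$ that minimizes $\Phi$
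over $\{z\in S\mid\|z-x\|_\infty\le r\}$ minimizes $\Phi$ over $S$.
\item[\rm(4)] The supremum of the $\ell_\infty$-distance from a minimizer
of $\Phi$ over $S$ to the set of minimizers of $\Phi'$ over $S$, where
$d(\Phi,\Phi')\le1$ and both minima are attained.
\end{enumerate}
\end{theorem}

In particular, two dec-min elements of any set $S$ differ by at most
$\omega(S)$ in each component. The case of width one gives the converse.

\begin{theorem}\label{THconverse}
The following are equivalent for a nonempty set $S\subseteq\ZZ^n$.
\begin{enumerate}
\item[\rm(a)] $S$ is integrally convex.
\item[\rm(b)] $\omega(S)\le1$.
\item[\rm(c)] For every $T$ derived from $S$, the set $\decmin(T)$ is
contained in a unit cube.
\item[\rm(d)] For every $c\in\RR^n$, the points of $S$ nearest to $c$ in
the Euclidean norm are contained in a unit cube.
\end{enumerate}
\end{theorem}

Thus the integrally convex sets form the largest class that is closed under
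the four operations and in which dec-min elements always lie in a unit
cube. Splitting cannot be omitted here (Example~\ref{EXsplit}).
Condition (d) is a discrete counterpart of the Bunt--Motzkin theorem, by
which a nonempty closed subset of $\RR^n$ is convex if and only if nearest
points in it are unique.

The Graver width also governs the quantitative theory of minimization.
We write $\argmin(\Phi|S)$ for the set of minimizers of $\Phi$ over $S$,
and $\overline S$ for the convex hull of $S$.

\begin{theorem}\label{THsens}
Let $S\subseteq\ZZ^n$, and let $\Phi,\Phi'$ be finite-valued separable
convex functions that attain their minima over $S$ and have finite shift.
Every $x\in\argmin(\Phi|S)$ is joined to some $y\in\argmin(\Phi'|S)$ by at
most $d(\Phi,\Phi')$ steps between adjacent points. In particular, if
$\omega(S)$ is finite, then
\[
 \|x-y\|_\infty\le\omega(S)\,d(\Phi,\Phi').
\]
\end{theorem}

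\begin{theorem}\label{THprox}
Let $S\subseteq\ZZ^n$ and let $\omega\ge1$ be an integer with
$\omega(S)\le\omega$. Let $\Phi:\RR^n\to\RR$ be a separable convex function
that attains its minimum over $S$. For each minimizer $q$ of $\Phi$ over
$\overline S$, some $y\in\argmin(\Phi|S)$ satisfies
\[
 \|y-q\|_\infty<\omega+n\omega^2 .
\]
\end{theorem}

For integrally convex sets these two bounds read $d(\Phi,\Phi')$ and $n+1$.
They apply, among others, to the integer points of every integral box-TDI
polyhedron. In Section~\ref{SCalgo} we deduce that separable convex
minimization and decreasing minimization on a finite set reduce to
minimization in boxes of diameter $4n\omega^2$, in time polynomial in
$\omega$ and the input size.

Bounds of this type are known for several special classes. For sets given
by linear equations and bounds, the Graver basis is a test set for
separable convex functions \cite{MSW04}, and proximity theorems were
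obtained by Hochbaum and Shanthikumar \cite{HS90} and by Hemmecke, K\"oppe
and Weismantel \cite{HKW14}. In that setting the bound of \cite{HKW14},
which refers to the linear relaxation, is $n$ times the Graver norm.
Theorem~\ref{THprox} has an additional factor $\omega$, and we do not claim
that this factor is necessary. Sensitivity theorems are due to Granot and
Veinott \cite{GV85} for network flows and to Harks, Klimm and Peis
\cite{HKP18} for polymatroids. Those proofs use conformal decompositions or
exchange axioms, neither of which is available for a general set. Our
substitute is the observation that the pointwise \emph{minimum} of two
convex functions of shift one is again convex. It turns a statement on two
problems into a statement on ties in one problem, which is the kind of
statement made by Theorem~\ref{THsource}.

Integral convexity of a function has been characterized through its linear
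perturbations; see \cite[Section~3.4]{M03} and \cite{MT23}. The equivalence
of (a), (b) and (d) in Theorem~\ref{THconverse} is close to those results.
To our knowledge, the characterization (c) and the theorems for general
width are new.

Section~\ref{SCadj} proves Theorem~\ref{THsens} and parts (2)--(4) of
Theorem~\ref{THmain}. Section~\ref{SCconverse} proves part (1) and
Theorem~\ref{THconverse}, and Section~\ref{SCrelax} deals with the convex
hull.

\section{Preliminaries}
\label{SCprelim}

\subsection{Integrally convex sets}

For $q\in\RR^n$ put ${\rm N}(q)=\{z\in\ZZ^n\mid\|z-q\|_\infty<1\}$.
A nonempty set $S\subseteq\ZZ^n$ is \emph{integrally convex} if each
$q\in\overline S$ lies in $\overline{S\cap{\rm N}(q)}$. An equivalent
condition \cite{M03,MT25} is
\begin{equation}\label{icdef}
 \overline S=\bigcup_{q\in\RR^n}\overline{S\cap{\rm N}(q)} .
\end{equation}
We write $\unitvec{i}$ for the $i$th unit vector, and $B(x,y)$ for the
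smallest box of integer points that contains $x$ and $y$.

\subsection{Separable convex functions}

A function $\varphi:\ZZ\to\RR\cup\{+\infty\}$ is \emph{convex} if the set
$\dom\varphi$ on which it is finite is an interval and
$\varphi(k-1)+\varphi(k+1)\ge2\varphi(k)$ for $k\in\dom\varphi$. It is
\emph{strictly convex} if all these inequalities are strict. A
\emph{separable (strictly) convex} function is a sum
$\Phi(x)=\sum_i\varphi_i(x_i)$ of such functions. Minimizers are always
required to have finite value. We use the following known fact
\cite[Theorem~2.1]{MT25}: for any $T\subseteq\ZZ^m$ and any
$c\ge\max(m,2)$,
\begin{equation}\label{rapid}
 \decmin(T)=\argmin\Big(\sum_{i=1}^m c^{x_i}\,\Big|\,T\Big).
\end{equation}

Adding the indicator function of a box preserves separable convexity.
Hence $x$ and $y$ are adjacent in $S$ if and only if they are adjacent in
$S\cap B(x,y)$. This will be used without further mention.

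\begin{lemma}\label{LMnormal}
If $x$ and $y$ are adjacent in $S$, then $\argmin(\Phi|S)=\{x,y\}$ for some
strictly convex separable $\Phi:\ZZ^n\to\ZZ$ such that
$\varphi_i(k)\to+\infty$ as $|k|\to\infty$ for each $i$.
\end{lemma}

\begin{proof}
Restrict a function that shows the adjacency to $B=B(x,y)$, and add
$\varepsilon\sum_i(z_i-x_i)(z_i-y_i)$. For small $\varepsilon>0$ the sum is
strictly convex and has the same two minimizers over $S\cap B$. These
properties form a finite homogeneous system of linear equations and strict
inequalities, with integer coefficients, in the values $\varphi_i(k)$.
So the values can be taken to be integers. Continue each $\varphi_i$ on
both sides of its interval by successive increases $L,2L,3L,\ldots$.
For a large integer $L$ the extension is strictly convex, and every
$z\notin B$ has $\Phi(z)\ge\min_B\Phi+L>\Phi(x)$.
\end{proof}

\section{Adjacency and Sensitivity}
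\label{SCadj}

\subsection{The smallest test set}

The next lemma adapts the steepest descent argument used for Graver bases
in \cite{DHL15}.

\begin{lemma}\label{LMsteep}
Let $\Phi$ be separable convex, and let $x,y\in S\cap\dom\Phi$ satisfy
$\Phi(y)<\Phi(x)$. Then some $z\in S\cap B(x,y)$ is adjacent to $x$ and
satisfies $\Phi(z)<\Phi(x)$.
\end{lemma}

\begin{proof}
Let $\tau>0$ be the maximum of $(\Phi(x)-\Phi(z))/\|z-x\|_1$ over all
$z\in S\cap B(x,y)$ other than $x$. Among the maximizers choose $z$ with
$\|z-x\|_1$ smallest. The function $\Phi(w)+\tau\|w-x\|_1$ is separable
convex in $w$. On $S\cap B(x,z)$ it is at least $\Phi(x)$, with equality
only at $x$ and $z$.
\end{proof}

Call $D\subseteq\ZZ^n$ a \emph{test set} for $S$ if, for every separable
convex $\Phi$ and every $x\in S\cap\dom\Phi$ that is not a minimizer over
$S$, there is $g\in D$ with $x+g\in S$ and $\Phi(x+g)<\Phi(x)$.

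\begin{proposition}\label{PRtest}
$D$ is a test set for $S$ if and only if $D\supseteq G(S)$.
\end{proposition}

\begin{proof}
Sufficiency follows from Lemma~\ref{LMsteep}. For necessity, let $x,y$ be
adjacent with $\Phi$ as in Lemma~\ref{LMnormal}. Restrict
$\Phi(z)+\varepsilon\|z-y\|_1$ to $B(x,y)$. For small $\varepsilon>0$, the
only point of $S$ that improves on $x$ is $y$. Hence $y-x\in D$.
\end{proof}

Taking $D=\{g\mid\|g\|_\infty\le r\}$ proves Theorem~\ref{THmain}(3).

\subsection{Diameter of the set of minimizers}

We prove Theorem~\ref{THmain}(2). By Lemma~\ref{LMnormal}, the supremum is
at least $\omega(S)$.

Conversely, let $x,y$ minimize a strictly convex separable $\Phi$ over $S$,
and let $i$ be an index with, say, $x_i<y_i$. On $B=B(x,y)$ consider
\[
 \Psi(z)=\Phi(z)+\varepsilon(z_i-x_i)(y_i-z_i).
\]
For small $\varepsilon>0$, strict convexity of $\varphi_i$ makes $\Psi$
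separable convex. The added term is nonnegative on $B$. So $x$ and $y$
minimize $\Psi$ over $S\cap B$, and every such minimizer has
$z_i\in\{x_i,y_i\}$.

Apply Lemma~\ref{LMsteep} to $\Psi(z)-\varepsilon' z_i$ with
$\varepsilon'>0$. It yields $z\in S\cap B$ adjacent to $x$ with
\[
 0\le\Psi(z)-\Psi(x)<\varepsilon'(z_i-x_i).
\]
Thus $z_i>x_i$. Since $B$ is finite, $z$ minimizes $\Psi$ over $S\cap B$
when $\varepsilon'$ is small. Therefore $z_i=y_i$, and
$y_i-x_i\le\omega(S)$, as required.

\subsection{Shifting the objective function}

\begin{lemma}\label{LMmin}
If $d(\Phi,\Phi')\le1$, then $\min(\Phi-a,\Phi'-a')$ is separable convex
for all $a,a'\in\RR$.
\end{lemma}

\begin{proof}
There is an index $i$ such that $\varphi_j-\varphi'_j$ is constant for each
$j\ne i$. Absorbing these constants in $a'$, we may write the minimum as
$\sum_{j\ne i}\varphi_j(z_j)+\psi(z_i)$, where
$\psi=\min(\varphi_i-a,\varphi'_i-a')$. An increment of the minimum of two
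functions lies between the corresponding increments of those functions.
Hence
\begin{align*}
 \Delta\psi(k)&\le\max\big(\Delta\varphi_i(k),\Delta\varphi'_i(k)\big)\\
 &\le\min\big(\Delta\varphi_i(k+1),\Delta\varphi'_i(k+1)\big)
 \le\Delta\psi(k+1).
\end{align*}
The middle inequality follows from the convexity of $\varphi_i$ and
$\varphi'_i$ and from \eqref{shift} with $\alpha_i\le1$.
\end{proof}

\begin{lemma}\label{LMunit}
Let $T\subseteq\ZZ^n$ be finite and $d(\Phi,\Phi')\le1$. Each
$x\in\argmin(\Phi|T)$ is equal or adjacent in $T$ to some
$y\in\argmin(\Phi'|T)$.
\end{lemma}

\begin{proof}
Choose $y\in\argmin(\Phi'|T)$ with $\|y-x\|_1$ smallest, and assume
$y\ne x$. Add $\varepsilon\|z-x\|_1$ to $\Phi$ and $\Phi'$ to obtain $\Psi$
and $\Psi'$. The inequalities \eqref{shift} are preserved when the same
convex function is added to $\varphi_i$ and $\varphi'_i$, so
$d(\Psi,\Psi')\le1$. For small $\varepsilon>0$, the unique minimizers of
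$\Psi$ and $\Psi'$ over $T\cap B(x,y)$ are $x$ and $y$, respectively.
Consequently
\[
 \min\big(\Psi-\Psi(x),\ \Psi'-\Psi'(y)\big)
\]
is nonnegative on $T\cap B(x,y)$ and vanishes there exactly at $x$ and $y$.
It is separable convex by Lemma~\ref{LMmin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THsens}]
Take a finite box $B$ that contains $x$ and a minimizer of $\Phi'$ over
$S$, and put $T=S\cap B$. Then $\argmin(\Phi'|T)\subseteq\argmin(\Phi'|S)$.
By Lemma~\ref{LMunit}, it suffices to pass from $\Phi$ to $\Phi'$ by
$d(\Phi,\Phi')$ changes of shift at most one.

We treat one coordinate $i$ at a time. For $j=0,1,\ldots,\alpha_i$, define
$\psi_j$, up to an additive constant, by
\[
 \Delta\psi_j(k)=\operatorname{median}
 \big(\Delta\varphi_i(k-j),\ \Delta\varphi'_i(k),\ \Delta\varphi_i(k+j)\big).
\]
Then $\psi_0=\varphi_i$, and $\psi_{\alpha_i}=\varphi'_i$ by \eqref{shift}.
The median is nondecreasing in each argument. It follows that each $\psi_j$
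is convex and that
\[
 \Delta\psi_j(k-1)\le\Delta\psi_{j+1}(k)\le\Delta\psi_j(k+1).
\]
This is the required sequence of changes.
\end{proof}

Theorem~\ref{THsens} shows that the supremum in Theorem~\ref{THmain}(4) is
at most $\omega(S)$. For the reverse inequality, let $x,y$ be adjacent with
$\Phi$ as in Lemma~\ref{LMnormal}. Name the two points so that
$y_i-x_i=\|y-x\|_\infty$ for some $i$, and put
$\Phi'(z)=\Phi(z-\unitvec{i})$. Then $d(\Phi,\Phi')\le1$, and $\Phi'$ has a
minimizer over $S$. Any such minimizer $z$ satisfies $\Phi'(z)\le\Phi'(y)$
and $\Phi(z)\ge\Phi(y)$. Subtraction gives
$\Delta\varphi_i(z_i-1)\ge\Delta\varphi_i(y_i-1)$, whence $z_i\ge y_i$ by
strict convexity. Thus $\|z-x\|_\infty\ge\|y-x\|_\infty$, and
Theorem~\ref{THmain}(4) is proved.

\begin{example}\rm\label{EXsens}
Let $S$ be integrally convex, so that $\omega(S)\le1$ by
Theorem~\ref{THconverse}. Assume that the optima mentioned below exist.
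\begin{enumerate}
\item Let $b\in\ZZ^n$. By \eqref{rapid} and Theorem~\ref{THsens}, for each
$x\in\decmin(S)$ there is $y\in S$ with $y+b\in\decmin(S+b)$ and
$\|x-y\|_\infty\le\|b\|_1$.

\item Let $\alpha$ be a positive integer, and obtain $\hat\Phi$ from a
finite-valued $\Phi$ by interpolating each $\varphi_i$ linearly between the
multiples of $\alpha$. The shift is at most $n(\alpha-1)$. So every
minimizer of $\hat\Phi$ over $S$ is within $\ell_\infty$-distance
$n(\alpha-1)$ of a minimizer of $\Phi$ over $S$. This is the scaling of the
objective used in \cite{HS90}. It differs from the scaling in
\cite{MMTT19}, which restricts the feasible points to a coarser lattice.

\item The bound of Theorem~\ref{THsens} can be attained. Take
$S=\{x\in\ZZ^n\mid\sum_ix_i=0\}$, $\Phi(x)=\sum_{i<n}x_i^2$ and
$\Phi'(x)=\sum_{i<n}(x_i-\alpha_i)^2$ with integers $\alpha_i\ge0$. The
last components of the two minimizers differ by
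$\sum_{i<n}\alpha_i=d(\Phi,\Phi')$. \finbox
\end{enumerate}
\end{example}

\section{The Converse of the Structural Theorem}
\label{SCconverse}

\subsection{Realizing the width by dec-min elements}

In this section we prove Theorem~\ref{THmain}(1). Note that
$\omega(S)\ge1$, by Lemma~\ref{LMsteep} applied to a linear function.

\begin{claim}\label{CLderived}
If $T$ is derived from $S$, then $\omega(T)\le\max(1,\omega(S))$.
\end{claim}

\begin{proof}
Translation, reflection and duplication are $\ell_\infty$-isometries, and
they pull separable convex functions back to separable convex functions.
Hence they do not increase the width.

Suppose that $T$ arises by splitting a coordinate into two coordinates,
with indices $i$ and $j$. Let $\argmin(\Phi|T)=\{x,y\}$, where $x\ne y$ and
$\Phi$ is separable convex with $\dom\Phi=B(x,y)$.

First assume that $y_i-x_i$ and $y_j-x_j$ have opposite signs, say
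$x_i<y_i$ and $x_j>y_j$. With $g=\unitvec{i}-\unitvec{j}$, both $x+g$ and
$y-g$ lie in $T$, and convexity gives
$\Phi(x+g)+\Phi(y-g)\le\Phi(x)+\Phi(y)$. So $x+g$ is a minimizer. It must
equal $y$, and $\|y-x\|_\infty=1$.

Otherwise, adding the two coordinates maps $x,y$ to points $x',y'\in S$
with $\|y'-x'\|_\infty\ge\|y-x\|_\infty$. Replace $\varphi_i$ and
$\varphi_j$ by the convex function
$k\mapsto\min\{\varphi_i(a)+\varphi_j(b)\mid a+b=k\}$. The resulting
function has $x'$ and $y'$ as its only minimizers over $S$, so
$\|y'-x'\|_\infty\le\omega(S)$.
\end{proof}

The function in \eqref{rapid} is strictly convex. Hence
Theorem~\ref{THmain}(2) and Claim~\ref{CLderived} give
\begin{equation}\label{decminbound}
 \diam\decmin(T)\le\omega(T)\le\max(1,\omega(S))
\end{equation}
for every derived $T$ that has a dec-min element. The next claim supplies
the opposite inequality.

\begin{claim}\label{CLrealize}
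If $x,y$ are adjacent in $S$, then some $T$ derived from $S$ has exactly
two dec-min elements, and their distance is at least $\|y-x\|_\infty$.
\end{claim}

\begin{proof}
By translation and reflection we may assume $x=\veczero$ and
$y\ge\veczero$. Take $\Phi$ as in Lemma~\ref{LMnormal}, and put
\[
 c_{ik}=\Delta\varphi_i(k-1)\in\ZZ\quad(1\le k\le y_i),
 \qquad L=\|y\|_\infty+2 .
\]
Let $z$ denote a variable point of $S$. For each $i$ with $y_i\ge1$,
duplicate $z_i$ and split the copy into $y_i$ parts $t_{ik}$, so that
$z_i=\sum_kt_{ik}$. Further duplications, reflections and translations
produce a set $T$ with the following coordinates.
\begin{description}
\item[\rm(A)] $L+t_{ik}$ and $L+1-t_{ik}$ for each $(i,k)$, together with
$L+1+z_i$ and $L+1-z_i$ for each $i$ with $y_i=0$.
\item[\rm(B)] For each $(i,k)$, a total of $|c_{ik}|$ copies of $t_{ik}$ if
$c_{ik}>0$, and of $1-t_{ik}$ if $c_{ik}<0$.
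\item[\rm(C)] $z_i-L$ and $y_i-z_i-L$ for each $i$.
\end{description}

Call a point of $T$ \emph{binary} if every $t_{ik}$ is $0$ or $1$, and
$z_i=0$ whenever $y_i=0$. A binary point has $z\in B(x,y)$ and largest
component $L+1$. Every other point has a component that is at least $L+2$.
Thus only binary points need to be compared.

All binary points have the same multiset of components in (A). Their
components in (B) are $0$ or $1$, and those in (C) are negative. So a
dec-min element minimizes the number of ones in (B). Up to a constant, this
number equals
\[
 \sum_{i,k}c_{ik}t_{ik}\ \ge\ \Phi(z)-\Phi(\veczero)\ \ge\ 0,
\]
where the first inequality holds because $c_{ik}$ increases with $k$. The
value zero forces $z\in\{x,y\}$. It is attained by exactly two binary
points: the one with all $t_{ik}=0$, for which $z=x$, and the one with all
$t_{ik}=1$, for which $z=y$.

For each $i$, both of these points have the values $-L$ and $y_i-L$ in (C),
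in opposite order. Hence they have the same multiset of components, and
both are dec-min. Their components in (C) differ by $y_i$.
\end{proof}

This completes the proof of Theorem~\ref{THmain}.

\subsection{Sets of width one}
\label{SCone}

The following lemma uses the lifting $z\mapsto(z,\|z\|_2^2)$ familiar from
Delaunay subdivisions.

\begin{lemma}\label{LMdelaunay}
Let $T\subseteq\ZZ^n$ and $q\in\overline T$. Assume that $T$ is finite, or
that $q$ is in the relative interior of $\overline T$. Then, for some
$c\in\RR^n$, the point $q$ is a convex combination of the points of $T$
nearest to $c$.
\end{lemma}

\begin{proof}
For $v\in\overline T$, let $f(v)$ be the infimum of
$\sum_z\lambda_z\|z\|_2^2$ over all finite convex combinations
$v=\sum_z\lambda_zz$ of points of $T$. This function is finite and convex
on $\overline T$, and it is polyhedral if $T$ is finite. In either case it
has a subgradient $p$ at $q$. Put
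\[
 h(z)=\|z\|_2^2-f(q)-\langle p,z-q\rangle .
\]
Then $h\ge0$ on $T$, and $\sum_z\lambda_zh(z)$ can be made arbitrarily
small by combinations that represent $q$.

The set $Z=\{z\in T\mid h(z)=0\}$ is finite. Since $h$ grows quadratically,
there is $\gamma>0$ with $h(z)\ge\gamma(1+\|z\|_2)$ on $T\setminus Z$.
So $\sum_{z\notin Z}\lambda_z(1+\|z\|_2)$ can be made arbitrarily small.
It follows that $Z\ne\emptyset$ and $q\in\overline Z$. Finally, $Z$ is the
set of points of $T$ nearest to $c=p/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THconverse}]
A singleton satisfies all four conditions, where (c) follows from
\eqref{decminbound}. Assume $|S|\ge2$. Theorem~\ref{THmain}(1) gives
(b)$\Leftrightarrow$(c), and Theorem~\ref{THmain}(2) gives
(b)$\Rightarrow$(d).

(a)$\Rightarrow$(b). As in the elementary proof in \cite{MT25}, we round a
midpoint. Suppose that $x,y$ minimize a strictly convex separable $\Phi$
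over $S$ and that $\|x-y\|_\infty\ge2$. Write $q=(x+y)/2$ as a convex
combination $\sum_z\lambda_zz$ of points of $S\cap{\rm N}(q)$. Each $q_i$
is a multiple of $1/2$, so
\[
 \sum_z\lambda_z\Phi(z)
 =\sum_i\frac{\varphi_i(\lfloor q_i\rfloor)+\varphi_i(\lceil q_i\rceil)}2
 <\frac{\Phi(x)+\Phi(y)}2 .
\]
This is a contradiction, and (b) follows from Theorem~\ref{THmain}(2).

(d)$\Rightarrow$(a). Let $q$ be in the relative interior of $\overline S$.
By Lemma~\ref{LMdelaunay} and (d), $q$ is a convex combination, with
positive coefficients, of points of $S$ in one unit cube. These points
belong to ${\rm N}(q)$. So the union in \eqref{icdef} contains the relative
interior of $\overline S$. That union is a locally finite union of
polytopes and is therefore closed. Hence it contains $\overline S$.
\end{proof}

\begin{example}\rm\label{EXsplit}
Condition (c) becomes strictly weaker if splitting is not allowed. Let
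\[
 S=\{(0,0,0,0),\ (2,1,1,1),\ (1,1,0,0),\ (1,0,1,0),\ (1,0,0,1)\}.
\]
The first two points, say $x$ and $y$, form the only pair at distance two.
Their midpoint is not in the convex hull of the other three, so $S$ is not
integrally convex.

Let $T$ be derived from $S$ without splitting. By \eqref{rapid},
$\decmin(T)$ is an isometric image of $\argmin(\Phi|S)$ for a separable
$\Phi$ whose term $\varphi_1$ is a sum of functions
$k\mapsto c^{\pm k+b}$ with $c\ge4$. In particular
$\varphi_1(0)+\varphi_1(2)>4\varphi_1(1)>0$. If $\Phi(x)=\Phi(y)$, then the
mean of $\Phi$ over the other three points equals
\[
 \Phi(x)+\varphi_1(1)-\frac{2\varphi_1(0)+\varphi_1(2)}3<\Phi(x).
\]
Thus $x$ and $y$ are never both minimizers, and $\diam\decmin(T)\le1$.
\finbox
\end{example}

\subsection{Other classes of sets}

Theorem~\ref{THconverse} identifies integral convexity with the condition
$G(S)\subseteq\{-1,0,1\}^n$. Other familiar classes admit descriptions of
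the same form. We refer to \cite{M03} for M-convex and
L$^\natural$-convex sets and to \cite{AFN95} for jump systems.

\begin{proposition}\label{PRclasses}
Let $S\subseteq\ZZ^n$ be nonempty.
\begin{enumerate}
\item[\rm(1)] If $S$ is an additive subgroup of $\ZZ^n$, then $G(S)$ is its
Graver basis, that is, the set of nonzero $g\in S$ with
$S\cap B(\veczero,g)=\{\veczero,g\}$.
\item[\rm(2)] $S$ is a jump system if and only if $\|g\|_1\le2$ for all
$g\in G(S)$.
\item[\rm(3)] $S$ is M-convex if and only if
$G(S)\subseteq\{\unitvec{i}-\unitvec{j}\mid i\ne j\}$.
\item[\rm(4)] $S$ is L$^\natural$-convex if and only if
$G(S)\subseteq\{0,1\}^n\cup\{0,-1\}^n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) If $S\cap B(x,y)=\{x,y\}$, then $x$ and $y$ are adjacent. If this set
contains a third point $z$, then $x+y-z\in S$ and
$\Phi(z)+\Phi(x+y-z)\le\Phi(x)+\Phi(y)$ for every separable convex $\Phi$.
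So $z$ is a minimizer whenever $x$ and $y$ are.

(2)--(4) In each case the stated set of directions is known to be a test
set; see \cite{AFN95}, applied within a finite box, and the M- and
L-optimality criteria in \cite[Chapters~6 and~7]{M03}. The ``only if''
parts then follow from Proposition~\ref{PRtest}.

For the ``if'' parts, Lemma~\ref{LMsteep} with $\Phi(z)=\pm z_i$ shows the
following: whenever $x,y\in S$ and $x_i\ne y_i$, there is $g\in G(S)$ with
$g_i\ne0$ and $x+g\in S\cap B(x,y)$. In case (2) this gives the two-step
axiom of jump systems. In case (3) it gives the one-sided exchange axiom,
which characterizes M-convex sets \cite[Chapter~4]{M03}. In case (4),
repeated use for indices with $x_i<y_i$ leads by nonnegative steps to the
componentwise maximum of $x$ and $y$. The componentwise minimum is reached
in the same way. Moreover, $S$ is integrally convex by
Theorem~\ref{THconverse}. An integrally convex set closed under
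componentwise maximum and minimum is L$^\natural$-convex
\cite[Chapter~7]{M03}.
\end{proof}

\section{Minimization through the Convex Hull}
\label{SCrelax}

Throughout this section, $\omega\ge1$ is an integer with
$\omega(S)\le\omega$.

\subsection{Proximity}

\begin{lemma}\label{LMround}
Every $q\in\overline S$ is a convex combination of points $z\in S$ with
$\|z-q\|_\infty<\omega$.
\end{lemma}

\begin{proof}
Choose a finite box $B$ with $q\in\overline{S\cap B}$, and apply
Lemma~\ref{LMdelaunay} to $S\cap B$. The nearest points minimize a strictly
convex separable function over $S$, so they have diameter at most $\omega$
by Theorem~\ref{THmain}(2). A point $z$ among them with coefficient
$\lambda_z>0$ satisfies $\|z-q\|_\infty\le(1-\lambda_z)\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THprox}]
There is a subgradient $p$ of $\Phi$ at $q$ such that $q$ minimizes
$\langle p,\cdot\rangle$ over $\overline S$. For integers $k$ we have
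\begin{equation}\label{subgrad}
 \Delta\varphi_i(k)\ge p_i\quad(k\ge q_i),\qquad
 \Delta\varphi_i(k)\le p_i\quad(k+1\le q_i).
\end{equation}
Let $x$ be a point with positive coefficient in the combination of
Lemma~\ref{LMround}. Then $x$ minimizes $\langle p,\cdot\rangle$ over $S$,
and $\|x-q\|_\infty<\omega$. Define $\Psi=\sum_i\psi_i$ by $\psi_i(x_i)=0$
and
\[
 \Delta\psi_i(k)=
 \begin{cases}
  \max(\Delta\varphi_i(k),p_i)&(k\ge x_i),\\
  \min(\Delta\varphi_i(k),p_i)&(k<x_i).
 \end{cases}
\]
This function is separable convex, and $\Psi(z)\ge\langle p,z-x\rangle$ for
all $z\in\ZZ^n$. Hence $x\in\argmin(\Psi|S)$.

If $k\ge x_i$, then $k+\omega>q_i$; if $k<x_i$, then $k-\omega+1<q_i$.
By \eqref{subgrad} and convexity, we obtain
\[
 \Delta\varphi_i(k-\omega)\le\Delta\psi_i(k)\le\Delta\varphi_i(k+\omega)
 \qquad(k\in\ZZ).
\]
So the shift between $\Psi$ and $\Phi$ is at most $n\omega$.
Theorem~\ref{THsens} gives $y\in\argmin(\Phi|S)$ with
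$\|y-x\|_\infty\le n\omega^2$.
\end{proof}

\begin{lemma}\label{LMfrac}
Let $S\subseteq[-K,K]^n$ with $K$ a positive integer, and let $q$ be a
dec-min element of $\overline S$. Then some $y\in\decmin(S)$ satisfies
$\|y-q\|_\infty<\omega+n\omega^2$.
\end{lemma}

\begin{proof}
List the components of $q$ and the integers in $[-K,K]$ as
$t_1<\cdots<t_r$, and put $t_0=-\infty$, $t_{r+1}=+\infty$. For $c>1$, let
$\varphi$ be the continuous function with $\varphi(t_1)=0$ and slope $c^j$
on $(t_j,t_{j+1})$. Put $\Phi(x)=\sum_i\varphi(x_i)$. For large $c$ we have
$\varphi(k+1)>n\varphi(k)\ge0$ for all integers $-K\le k<K$. Hence
$\argmin(\Phi|S)=\decmin(S)$. By Theorem~\ref{THprox}, it remains to show
that $q$ minimizes $\Phi$ over $\overline S$ when $c$ is large.

The directional derivative of $\Phi$ at $q$ is linear on each orthant. The
intersections of the orthants with the tangent cone of $\overline S$ at $q$
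are generated by finitely many nonzero vectors $g$, which do not depend on
$c$. For such a $g$, let $t_j=\max\{q_i\mid g_i\ne0\}$. Some $i$ has
$q_i=t_j$ and $g_i>0$, since otherwise $q+\varepsilon g$ would be
decreasingly smaller than $q$. The derivative in direction $g$ is then at
least $c^jg_i-c^{j-1}\|g\|_1$, which is positive for large $c$.
\end{proof}

\subsection{Reduction to small boxes}
\label{SCalgo}

A \emph{box oracle} for $S$ receives an integral box $B$ of diameter at
most $4n\omega^2$ and a rational separable convex function on $B$, given by
the tables of its univariate terms. It returns a minimizer over $S\cap B$,
or reports that $S\cap B$ is empty.

\begin{theorem}\label{THalgo}
Suppose that $S\subseteq\ZZ^n\cap[-K,K]^n$ is given by a box oracle,
together with the positive integers $K$ and $\omega\ge\omega(S)$ and a
point $x^\circ\in S$.
\begin{enumerate}
\item[\rm(1)] A dec-min element of $S$ can be found in oracle time
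polynomial in $n$, $\omega$ and $\log K$.
\item[\rm(2)] Let $\varphi_1,\ldots,\varphi_n$ be convex functions on
$\{-K,\ldots,K\}$, given by evaluation oracles, with integer values of
absolute value at most $U$. A minimizer of $\sum_i\varphi_i(x_i)$ over $S$
can be found in oracle time polynomial in $n$, $\omega$, $\log K$ and
$\log U$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use two facts about rational polyhedra with a known bound on the
encoding length of their vertices or facets
\cite[Sections~4.3, 6.3 and~6.4]{GLS88}. Separation and linear optimization
are equivalent in oracle-polynomial time. If the polyhedron is bounded and
a ball contained in it is known, then both reduce to membership testing.

Let $P=\overline S+[-1,1]^n$, which contains the unit ball around
$x^\circ$. For a rational point $q$ put
$B_q=\{z\in\ZZ^n\mid\|z-q\|_\infty\le\omega+1\}$. By Lemma~\ref{LMround},
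\[
 q\in P\iff q\in\overline{S\cap B_q}+[-1,1]^n .
\]
The box oracle optimizes linear functions over the polytope on the right,
or shows that it is empty. So membership in $P$ can be tested. We can
therefore optimize linear functions over $P$. Subtracting an optimal point
of the cube and comparing optimal values, we obtain the optimal value over
$\overline S$; a lexicographic perturbation of the objective, which makes
it nonzero in every component, gives an optimal point as well. Hence we can
also separate over $\overline S$.

For (2), extend each $\varphi_i$ to a convex piecewise linear function on
$\RR$. The epigraph of their sum has a separation oracle and facets of
polynomial encoding length. So we can compute a minimizer $q$ over
$\overline S$. By Theorem~\ref{THprox}, one call of the box oracle on
\[
 B=\{z\in\ZZ^n\cap[-K,K]^n\mid\|z-q\|_\infty\le\omega+n\omega^2\}
\]
returns a minimizer over $S$.

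For (1), compute the dec-min element $q$ of $\overline S$ in the usual way.
Minimize the largest component not yet fixed. By convexity, some such
component equals the optimal value at all optimal points; find it by linear
optimization, fix it, and repeat. The fixed values are components of $q$.
They have polynomial encoding length, because $q$ is a vertex of the
intersection of $\overline S$ with a region
$x_{\pi(1)}\ge\cdots\ge x_{\pi(n)}$ for a permutation $\pi$.

By Lemma~\ref{LMfrac}, the box $B$ defined as above contains a dec-min
element of $S$. Let $\rho(k)$ be the rank of $k$ among the integers that
occur as components of points of $B$. Passing to ranks preserves the
decreasing order, and $\rho$ is a translation on each side of $B$. Thus
$\sum_i(n+1)^{\rho(x_i)}$ is separable convex on $B$ and has polynomial
encoding length. By \eqref{rapid}, a minimizer of it over $S\cap B$ is
dec-min in $S\cap B$, and hence in $S$.
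\end{proof}

\begin{remark}\rm
Some oracle for small boxes is unavoidable. Every subset of $\{0,1\}^n$ has
Graver width at most one, and linear optimization over such sets includes
NP-hard problems. Theorem~\ref{THalgo} says that, when the width is
polynomially bounded, the magnitude of the coordinates causes no further
difficulty. \finbox
\end{remark}

\begin{thebibliography}{99}

\bibitem{AFN95}
K. Ando, S. Fujishige, T. Naitoh:
A greedy algorithm for minimizing a separable convex function over a finite
jump system. J. Oper. Res. Soc. Japan 38 (1995), 362--375.

\bibitem{DHL15}
J. A. De Loera, R. Hemmecke, J. Lee:
On augmentation algorithms for linear and integer-linear programming: from
Edmonds--Karp to Bland and beyond. SIAM J. Optim. 25 (2015), 2494--2511.

\bibitem{FM22A}
A. Frank, K. Murota:
Decreasing minimization on M-convex sets: background and structures.
Math. Program. 195 (2022); arXiv:2007.09616.

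\bibitem{FM22sub}
A. Frank, K. Murota:
Fair integral submodular flows.
Discrete Appl. Math. 320 (2022); arXiv:2012.07325.

\bibitem{GV85}
F. Granot, A. F. Veinott, Jr.:
Substitutes, complements and ripples in network flows.
Math. Oper. Res. 10 (1985), 471--497.

\bibitem{GLS88}
M. Gr\"otschel, L. Lov\'asz, A. Schrijver:
Geometric Algorithms and Combinatorial Optimization. Springer, 1988.

\bibitem{HKP18}
T. Harks, M. Klimm, B. Peis:
Sensitivity analysis for convex separable optimization over integral
polymatroids. SIAM J. Optim. 28 (2018); arXiv:1611.05372.

\bibitem{HKW14}
R. Hemmecke, M. K\"oppe, R. Weismantel:
Graver basis and proximity techniques for block-structured separable convex
integer minimization problems. Math. Program. 145 (2014); arXiv:1207.1149.

\bibitem{HS90}
D. S. Hochbaum, J. G. Shanthikumar:
Convex separable optimization is not much harder than linear optimization.
J. ACM 37 (1990), 843--862.

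\bibitem{MMTT19}
S. Moriguchi, K. Murota, A. Tamura, F. Tardella:
Scaling, proximity, and optimization of integrally convex functions.
Math. Program. 175 (2019), 119--154.

\bibitem{M03}
K. Murota: Discrete Convex Analysis. SIAM, 2003.

\bibitem{M24}
K. Murota: Discrete Convex Analysis (in Japanese). Maruzen, 2024,
Theorem~13.23, as cited in \cite{MT25}.

\bibitem{MSW04}
K. Murota, H. Saito, R. Weismantel:
Optimality criterion for a class of nonlinear integer programs.
Oper. Res. Lett. 32 (2004), 468--472.

\bibitem{MT23}
K. Murota, A. Tamura:
Recent progress on integrally convex functions.
Japan J. Ind. Appl. Math. 40 (2023); arXiv:2211.10912.

\bibitem{MT25}
K. Murota, A. Tamura:
Two proofs of a structural theorem of decreasing minimization on integrally
convex sets. arXiv:2501.06463, 2025.

\end{thebibliography}

\end{document}
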